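# The Digits of Bounded Reachability Probabilities of Semialgebraic Hybrid Systems Capture the Counting Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded reachability for hybrid systems in which nondeterministic and uniformly distributed continuous parameters are chosen in turn, over a fixed number of steps. Flows, jumps and unsafe regions are assumed semialgebraic. For every fixed system, we show that the maximal and minimal reachability probabilities can be approximated to $n$ bits in uniform $\mathsf{TC}^0$, hence in time polynomial in $n$. No robustness assumption is needed. In the other direction, take any number in $[0,1]$ whose $N$-th bit is computable in $\mathsf{TC}^0$ from $N$ in binary, with padding of length $N^{o(1)}$. We show that it is *exactly* the maximal reachability probability of a system that only stores and compares its parameters. Consequently, a language is in the counting hierarchy if and only if its characteristic sequence, suitably spaced with zeros, is the binary expansion of such a probability. We also obtain one fixed comparison system whose threshold problem is undecidable.

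## 1 Introduction

Hybrid systems model digital controllers together with the physical processes that they act on. Some quantities in these models are random, such as noise and delays. For others, such as the actions of an operator, only a range is known. Safety is then measured by the largest probability of reaching an unsafe region, over all ways of resolving the nondeterminism. We consider the *bounded* problem, in which the number of discrete transitions is fixed.

For a finite-state model with rational data, this probability is a rational number that can be computed exactly. Shmarov and Zuliani [24] aim at comparable accuracy for continuous parameters. They combine validated integration with $\delta$-complete decision procedures [13] and obtain guaranteed enclosures. When nondeterministic parameters are present, however, the width of their enclosure is not controlled. Moreover, subdividing a parameter space generally takes a number of boxes exponential in the number of digits required.

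Two questions follow. How hard is it to compute the digits of a reachability probability? And which numbers can such a probability be? We study both for systems with semialgebraic flows, allowing new parameters at every step. Our contributions are as follows:

- for each fixed system, we compute the maximal and minimal probabilities to $n$ bits by uniform threshold circuits of constant depth and size polynomial in $n$ (Theorem 7);
- we show that every number in $[0,1]$ whose $N$-th bit is computable in $\mathsf{TC}^0$ with padding $N^{o(1)}$ is such a probability, even if the system can only *compare* its parameters (Theorem 15);
- we deduce that the digits of these probabilities capture exactly the counting hierarchy $\mathsf{CH}=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$ (Theorem 16);
- we construct one comparison system for which it is undecidable whether the probability, at a given rational parameter value, exceeds a given rational threshold (Theorem 17).

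For example, finitely many comparisons between finitely many numbers in $[0,1]$ can define a probability whose binary expansion lists all satisfiable Boolean formulae. The last three results use several alternations of nondeterministic and random choices.

**Related Work.** Alternating maxima and expectations are the semantics of stochastic satisfiability modulo theories [12], which has a subdivision-based solver over continuous domains [14]. The undecidability proofs for stochastic timed games and hybrid systems in [1, 9] use an unbounded number of transitions. Here that number is fixed.

A single integration of a semialgebraic function gives a *period* [19]. Periods are elementary, and even lower elementary, real numbers [27, 26], and volumes of compact basic semialgebraic sets can be computed in time polynomial in the number of digits [20]. These results do not cover suprema nested between integrals. Nor does the class of functions shown to be stable under integration in [10].

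Jeřábek [17] approximates roots of polynomials of fixed degree in $\mathsf{TC}^0$. The digits of algebraic numbers and of $\pi$ are in $\mathsf{CH}$ [3], and a recent preprint places existential–universal real sentences there [22]. These are upper bounds. The classical lower bounds for maximisation and integration [18] place a computation inside a specially built smooth function, whereas our data are finitely many linear inequalities.

We borrow several ideas. The upper bound uses Newman's rational approximation of the sign function [21], and the constant-depth evaluation of symmetric functions of roots by Andrews and Wigderson [4]. In a discrete setting, where the game grows with the input, Azar and Micali [5] obtain $\mathsf{CH}$ from a maximising player and quadratic penalties. We use similar penalties, but one game must serve all input lengths. Arithmetic is encoded in Taylor coefficients by Denef and Lipshitz [11]. We also use Kronecker's theta identity [28], Behrend's convexity argument [7], and interpolation in the manner of Stäckel [25].

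## 2 Probabilistic Bounded Reachability

*Semialgebraic* will mean definable in the ordered field of reals with rational coefficients. We use the basic properties of such sets freely [8].

**Definition 1.** A *semialgebraic hybrid system with sequential parameters* consists of:

- a finite set of modes, a vector of continuous variables, and a step bound $k$;
- a design parameter $x\in[0,1]^m$, where $m=0$ is allowed;
- for each step $i$, a vector $z_i$ of *nondeterministic* parameters in $[0,1]$;
- for each step $i$, a vector $r_i$ of independent *random* parameters, uniform on $[0,1]$;
- semialgebraic predicates init, flow, jump and unsafe. They determine the initial state from $x$, and the $i$-th step from the current state, $z_i$ and $r_i$.

It is a *comparison system* if its flows leave the state unchanged, its jumps only store the parameters, and its unsafe region is a Boolean combination of inequalities $u<v$ in the last mode. Here $u$ and $v$ are stored parameters or rational constants.

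Let $B$ be the set of $(x,z_1,r_1,\dots,z_k,r_k)$ for which the run meets the unsafe region. By quantifier elimination, $B$ is semialgebraic.

**Definition 2.** The *maximal reachability probability* is
$$P^{\max}(x)=\sup_{z_1}\int dr_1\cdots\sup_{z_k}\int dr_k\ \mathbf 1_B(x,z_1,r_1,\dots,z_k,r_k).\tag{1}$$
The *minimal* probability $P^{\min}$ is defined with $\inf$ in place of $\sup$.

Each choice may thus depend on the past, but not on the future. If all parameters are chosen at the start, $[P^{\min},P^{\max}]$ is the smallest enclosure in the sense of [24].

A *value function* is a function on a unit cube obtained from the indicator of a semialgebraic set by applying $\sup$, $\inf$ and $\int$ to one variable at a time. It may be discontinuous, and it is usually not semialgebraic. Its oscillation, however, has a semialgebraic bound.

**Proposition 3.** *Every value function $V$ is Borel, and there is a semialgebraic function $\Delta$ such that:*

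1. *$|V(x)-V(x')|\le\Delta(x,x')\le1$ for all $x,x'$;*
2. *for every $\varepsilon>0$, the cube has a finite partition into semialgebraic pieces such that $\Delta(x,x')\le\varepsilon$ whenever $x,x'$ lie in the same piece.*

(All proofs are in Appendix A.)

*Complexity classes.* $\mathsf{TC}^0$ denotes DLOGTIME-uniform threshold circuits of constant depth and polynomial size. It is closed under composition and contained in polynomial time. Precisions are given in unary. We use three known facts.

- **(F1)** Division, iterated addition and iterated multiplication of integers are in $\mathsf{TC}^0$ [15].
- **(F2)** A language is in $\mathsf{TC}^0$ exactly when it is definable in first-order logic with majority quantifiers, over the positions $0,\dots,M-1$ of the input with the relations $+$ and $\times$. The relation "bit $i$ of $n$ is 1" is definable in this logic [6, 16].
- **(F3)** A language is in $\mathsf{CH}$ exactly when, for some $c$, it is decided in $\mathsf{TC}^0$ with each input $w$ padded to length at least $2^{|w|^c}$. This follows from the description of both classes by threshold Turing machines [2].

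## 3 Integration Procedure

Our procedure manipulates rational functions instead of boxes.

*Notation.* We write $[\phi]$ for 1 if $\phi$ holds and 0 otherwise. For functions on $[0,1]^m$ and $n\ge1$, we write $f\approx_n g$ if $|f-g|\le2^{-n}$ outside a set of measure at most $2^{-n}$. For $m=0$ this simply means $|f-g|\le 2^{-n}$.

The number of variables is always fixed. A rational function is stored as an unreduced pair of dense integer polynomials. By (F1) and Kronecker substitution, the following operations on rational functions are in $\mathsf{TC}^0$: sums and products of polynomially many terms, substitution, and testing for zero.

**Lemma 4.** *Given $R\in\mathbb Q(x)$ and $n$, one can compute in $\mathsf{TC}^0$ a rational function $S\approx_n[R>0]$. The same holds for any given sum of products of rational functions, such brackets, and their complements.*

To integrate a rational function we must locate its poles. Their number grows with the precision, and they may form nested clusters. It is enough to produce a list of candidates, most of which may be spurious.

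**Lemma 5.** *Given a nonzero $Q\in\mathbb Z[x,t]$ and $n$, one can compute in $\mathsf{TC}^0$ a list $c_1,\dots,c_J\in\mathbb Q(x)$ with the following property. For $x$ outside a set of measure $2^{-n}$, the real part of every complex root of $Q(x,\cdot)$ is within $2^{-n}$ of some $c_j(x)$.*

Between consecutive candidates we use a quadrature rule of high order, refined towards the endpoints.

**Proposition 6.** *Given $R\in\mathbb Q(x,t)$ and $n$, one can compute in $\mathsf{TC}^0$ a function $S\in\mathbb Q(x)$ such that*
$$S\approx_n\int_0^1 g(x,t)\,dt$$
*for every measurable $g:[0,1]^{m+1}\to[0,1]$ with $R\approx_{2n+10}g$.*

## 4 Computing Reachability Probabilities

It remains to compute suprema. If near-optimal choices fill an interval of length $\lambda$, then $\sup_zV(z)$ is close to
$$\int_0^1\Big[\int_0^1[V(z)>t]\,dz>\lambda/2\Big]dt .$$
An optimum may also occur at an isolated point, for instance because of an equality guard. Proposition 3 shows that these points lie on finitely many semialgebraic graphs, which we treat separately. Elsewhere $\lambda=2^{-O(n)}$ suffices.

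**Theorem 7.** *Fix a semialgebraic hybrid system with sequential parameters. Given $n$, one can compute in $\mathsf{TC}^0$ a rational function $R\approx_nP^{\max}$. In particular, if the design parameter is absent or fixed to a rational value, one can compute in $\mathsf{TC}^0$ an interval of length $2^{-n}$ containing $P^{\max}$. The same holds for $P^{\min}$.*

The depth and the exponent of the size depend on the system. The method also covers transcendental flows when the final test for unsafety is randomised.

**Corollary 8.** *Let $m=0$, and let $g$ be polynomial-time computable and analytic on a neighbourhood of the parameter cube. Replace $\mathbf 1_B$ in (1) by $\max(0,\min(1,g))$. Then $P^{\max}$ and $P^{\min}$ can be approximated to $n$ bits in time polynomial in $n$.*

For example, $g$ may be a component of the time-one flow of a polynomial ODE with rational coefficients, provided the flow exists on the whole cube [23].

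## 5 Prescribing Reachability Probabilities

### 5.1 Integral expressions

We use nondeterminism for a single purpose, which is division.

**Definition 9.** An *integral expression* on a rational box is built from variables and rational constants by addition, multiplication, reciprocals, and integration of a variable over $[0,1]$. A reciprocal may be applied only to a function that vanishes nowhere on its box.

A *game with payoff $p$* is an expression of the form (1) with a rational polynomial $p$ in place of $\mathbf 1_B$.

**Lemma 10.** *Every integral expression is the value of a game. If a payoff satisfies $0<p<1$ on the unit cube, then the value of the game is $P^{\max}$ for a comparison system.*

Let $\mathcal H$ be the class of holomorphic functions whose real and imaginary parts are, near each point of their domain, integral expressions on a rational box. A *rational polygon* is a polygonal path with vertices in $\mathbb Q(i)$.

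**Lemma 11.** *The class $\mathcal H$ contains $\exp$ and all branches of $\log$. It is closed under arithmetic operations, composition, and integration with parameters over rational polygons. On the open unit polydisc it contains*
$$K(x,y,q)=\sum_{a,b\ge0}x^ay^bq^{ab}.$$

### 5.2 Computing with Taylor coefficients

The coefficients of $K$ form the multiplication table. Let $\mathcal A$ be the class of arrays $a:\mathbb N^r\to\mathbb C$, for any $r$, whose series $\sum a(n)x^n$ converges on the open unit polydisc and belongs to $\mathcal H$ there. Write $|n|$ for the sum of the entries of $n$.

**Lemma 12.** *The class $\mathcal A$ is closed under rational linear combinations, pointwise products, and permuting or adding indices. It is closed under summation over $j$ of arrays $a(n,j)$ that vanish for $j>C(1+|n|)$, where $C$ is a constant. It contains $[a\le b]$, and it contains $[c=h(n)]$ for every polynomial $h$ with coefficients in $\mathbb N$.*

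These operations can count, but the count appears as the *value* of a coefficient. A threshold gate needs it as an *index*. We make this conversion by exponentiating the generating function, and we remove the unwanted cross terms by a convexity argument.

**Definition 13.** A predicate $b:\mathbb N^r\to\{0,1\}$ is *light* if there are a $\mathsf{TC}^0$ algorithm and a function $\mu(s)=s^{o(1)}$ with the following property. The algorithm returns $b(N)$ whenever it is given the entries of $N$ in binary, padded with leading zeros to a common length $M\ge\mu(|N|)$.

**Proposition 14.** *Every light predicate belongs to $\mathcal A$.*

### 5.3 Main results

**Theorem 15.** *For every light predicate $b:\mathbb N\to\{0,1\}$ there is a comparison system with*
$$P^{\max}=\sum_{N\ge1}b(N)\,2^{-N}.$$

For a binary word $w$, let $\operatorname{pos}_c(w)$ be the integer whose binary expansion is $1w1$ followed by $|w|^c+2$ zeros.

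**Theorem 16.** *For a language $L\subseteq\{0,1\}^*$, put $\alpha_c=\sum_{w\in L}2^{-\operatorname{pos}_c(w)}$. The following are equivalent:*

1. *$L\in\mathsf{CH}$;*
2. *for some integer $c\ge1$, $\alpha_c$ is $P^{\max}$ for a comparison system;*
3. *for some integer $c\ge1$, $\alpha_c$ is $P^{\max}$ for a semialgebraic hybrid system with sequential parameters.*

In particular, replacing $\mathsf{TC}^0$ by uniform $\mathsf{AC}^0$ in Theorem 7 would give $\mathsf{CH}=\mathsf{PH}$. Fast approximation also does not lead to exact decisions.

**Theorem 17.** *There is a fixed comparison system, with one design parameter, for which the following problem is undecidable: given rationals $x,y\in[0,1]$, is $P^{\max}(x)>y$?*

## 6 Examples

With one round of choices, the probability for a comparison system is the supremum of a piecewise polynomial function, so it is algebraic. Letting a choice depend on an earlier random value changes this. For instance,
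$$\int_0^1\sup_{z\in[0,1]}\big(2z-(1+r)z^2\big)\,dr=\ln2 .$$
By Theorems 15 and 16, each number below is $P^{\max}$ for a comparison system.

| Number | Reason |
|---|---|
| Thue–Morse number $\sum_N t(N)2^{-N}$ | $t(N)$ is the parity of the bits of $N$ |
| Liouville number $\sum_{j\ge1}2^{-j!}$ | factorials are recognised using (F1) |
| $\sum_{w\in\mathrm{SAT}}2^{-\operatorname{pos}_c(w)}$, for a suitable $c$ | $\mathsf{NP}\subseteq\mathsf{CH}$ |

## 7 Conclusions and Future Work

For a fixed semialgebraic system, the exact range of bounded reachability probabilities can be approximated at a cost polynomial in the number of digits. The digits themselves can carry any computation in the counting hierarchy, and exact comparison with a threshold is undecidable.

Our two bounds match at the level of languages, but they do not determine the set of probabilities itself. Theorem 7 uses circuits of size $N^{O(1)}$ to reach digit $N$, while Theorem 15 realises size $N^{o(1)}$. We leave this gap open. We also leave open whether Theorem 7 extends to nonlinear ODE flows with sharp guards. The constructions are large and have not been implemented.

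## Appendix A: Proofs

**Proof (Proposition 3).** We use induction on the construction of $V$. Properties 1 and 2 make $V$ a uniform limit of Borel step functions, so each successive integral is defined. For an indicator take $\Delta(x,x')=|\mathbf 1_B(x)-\mathbf 1_B(x')|$.

Suppose $\Delta$ works for $V(x,z)$. For $\sup_zV$ and $\inf_zV$ take
$$\Delta'(x,x')=\max\Big(\sup_z\inf_{z'}\Delta((x,z),(x',z')),\ \sup_{z'}\inf_z\Delta((x,z),(x',z'))\Big).$$
Property 1 is immediate. For property 2, classify $x$ by the set of pieces that meet $\{x\}\times[0,1]$.

For $\int V\,dz$ take
$$\Delta'(x,x')=\inf_{0\le t\le1}\big(t+\operatorname{length}\{z:\Delta((x,z),(x',z))>t\}\big).$$
These sets have a bounded number of components, so their length is semialgebraic. Property 1 holds because $0\le V\le1$.

Take a partition for $\varepsilon$, and let $C$ bound the total number of endpoints of the fibres of its pieces over any $x$. Classify $x$ by the list of pieces containing $(x,i/J)$, for $i=0,\dots,J$. If $x,x'$ are in the same class, then $(x,z)$ and $(x',z)$ lie in the same piece except on at most $4C$ grid intervals. Hence $\Delta'(x,x')\le\varepsilon+4C/J$, which can be made arbitrarily small. ∎

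**Proof (Lemma 4).** Let $P$ be a nonzero integer polynomial of degree at most $d$ in each of $m$ variables, and let $0<\delta\le1$. Then
$$|P(x)|\ge\delta^{md}\quad\text{outside a set of measure at most }2md\delta.\tag{2}$$
To see this, apply induction to the leading coefficient in $x_m$, and keep $x_m$ at distance $\delta$ from the roots. It follows that a nonzero $R$ satisfies $2^{-N}\le|R|\le2^N$ outside measure $2^{-n}$, for some $N\ge n$ polynomial in $n$ and the size of $R$.

Following Newman, put
$$p(y)=\prod_{a=-N}^{N}(y+2^a)^{N},\qquad s(y)=\frac{p(y)^2}{p(y)^2+p(-y)^2}\in[0,1].$$
For $2^{-N}\le y\le2^N$, every ratio $|2^a-y|/(2^a+y)$ is at most 1, and one is at most $1/3$. Thus $s(-y)=1-s(y)\le9^{-N}$. Return $s(R)$, or 0 if $R$ is zero.

For a sum of products, first bound the rational factors outside a small set using (2). Then approximate the brackets with a correspondingly larger, still polynomial, precision. ∎

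**Proof (Lemma 5).** Let $d=\deg_tQ$, which we may assume positive. By (2), outside a set of measure $2^{-n}$ the leading coefficient is nonzero and the roots $\zeta_1,\dots,\zeta_d$ have modulus at most $2^N$, with $N$ polynomial. Fix such an $x$.

*Distinguishing roots.* List as $(\delta_l,\rho_l)$, $l=1,\dots,L$, all pairs with
$$\rho=2^a,\quad -n-3\le a\le N,\qquad \delta\in\rho\,\mathbb Z[i],\quad|\delta|\le17d\rho .$$
The number $L$ is polynomial. For $s\in[1,2]$ define
$$\nu_l(w)=\#\{j:|\zeta_j-w-\delta_l|<s\rho_l\}.$$
We claim that roots $\zeta,\zeta'$ at distance more than $2^{-n}$ have different vectors $(\nu_l)$.

Put $v=\zeta'-\zeta$, and choose $\rho$ with $|v|/8<\rho\le|v|/4$. Consider the roots joined to $\zeta$ by a chain of roots with steps of length at most $2|v|$. Among them let $\zeta^*$ maximise $\operatorname{Re}(\zeta^*\bar v)$. Then $|\zeta^*-\zeta|<16d\rho$. By maximality, the open disc of radius $|v|$ about $\zeta^*+v$ contains no root. Choose $\delta\in\rho\mathbb Z[i]$ at distance less than $\rho$ from $\zeta^*-\zeta$. For this pair $\nu_l(\zeta)\ge1$, while $\nu_l(\zeta')=0$ because $3\rho<|v|$. This proves the claim.

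*Hashing.* Put $G=Ld^2$ and take a prime $p$ with $G<p\le2G$. For $0\le a<p$ let
$$h(w)=\sum_l(a^l\bmod p)\,\nu_l(w)\in\{0,\dots,H\},\qquad H=Lpd.$$
Two different vectors have equal hashes for at most $L$ values of $a$. So for some $a$, any two roots with equal hashes are within $2^{-n}$ of each other.

*Rational formulae.* Some $s\in\{1,1+1/G,\dots,2\}$ is at distance at least $1/(2G)$ from all the numbers $|\zeta_j-\zeta_i-\delta_l|/\rho_l$, since there are at most $G$ of them. For this $s$ and $E\ge5G$, the function
$$\tilde\nu_l(w)=\sum_j\Big(1+\Big(\frac{\zeta_j-w-\delta_l}{s\rho_l}\Big)^{E}\Big)^{-1}$$
differs from $\nu_l(w)$ by $O(d\,e^{-E/(5G)})$ at every root $w$. Define $\tilde h$ from $\tilde\nu_l$ as $h$ was defined from $\nu_l$.

Let $\Lambda_b$ be the Lagrange polynomial equal to 1 at $b$ and to 0 at the other points of $\{0,\dots,H\}$. Our candidates are the real parts of
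$$\frac1\mu\sum_i\zeta_i\,\Lambda_b(\tilde h(\zeta_i)),\tag{3}$$
for all $s,a,b$ and all $\mu\in\{1,\dots,d\}$.

Given a root $\zeta$, take the good $s$ and $a$, take $b=h(\zeta)$, and let $\mu$ count the roots with hash $b$. Within distance 1 of $[0,H]$ we have $|\Lambda_b'|\le(H+1)^{H+1}$. So for a polynomial $E$, (3) is within $2^{-n}$ of the mean of those roots, hence within $2^{1-n}$ of $\zeta$. Running the construction with $n+1$ gives the stated accuracy.

*Computing (3).* We argue as in [4]. The power sums of the $\zeta_i$ are the coefficients of $\partial_tQ/Q$ as a series in $1/t$, and they are obtained from a truncated geometric series. Hence, for polynomials $A,A'$ in $t$ and a new variable $\epsilon$, we can compute
$$s_j=\sum_i\big(A'(\zeta_i)+\epsilon A(\zeta_i)\big)^j .$$
The product $\prod_i(A'(\zeta_i)+\epsilon A(\zeta_i))=P_0+\epsilon P_1+\cdots$ is $(-1)^d$ times the coefficient of $u^d$ in $\exp(-\sum_{j\le d}s_ju^j/j)$. Finally, $\sum_iA(\zeta_i)/A'(\zeta_i)=P_1/P_0$.

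This takes a constant number of rounds of iterated sums and products in a fixed number of variables. We apply it once to obtain $\tilde\nu_l(w)$, and once more to obtain (3). For the good $s$ the denominators are nonzero at $x$, so choices with an identically zero denominator can be discarded. ∎

**Proof (Proposition 6).** Replace $R$ by $R/(1+(R/2)^{2n+12})$. Now $|R|\le2$ wherever it is defined, and Markov's inequality gives $\int R\,dt\approx_{n+2}\int g\,dt$. It remains to approximate $\int R\,dt$. Write $R=P/Q$, with degrees in $t$ at most $d$.

Apply Lemma 5 to $Q$ with precision $2N+1$. Add the constants 0 and 1 to the list and delete repetitions. For almost every $x$ the $J$ candidates have distinct values, and they cut $[0,1]$ into gaps.

Discard the gaps of length at most $2^{-N}$, and a fraction $2^{-N}$ at both ends of each other gap. This changes the integral by $O(J2^{-N})$. Since $J$ is polynomial in $N$ and the input size, a polynomial $N\ge n+3$ makes the change at most $2^{-n-3}$.

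Divide what remains of each gap into $O(N)$ intervals $I$, each at distance at least $8|I|$ from both ends of the gap. We do this with fixed rational relative endpoints, by cutting dyadic intervals into eight parts. Each $I$ is at distance at least $2^{-2N}$ from the ends. Outside the exceptional set of Lemma 5, every root of $Q(x,\cdot)$ is therefore at distance at least $4|I|$ from $I$.

Consider the disc of radius $2|I|$ about the midpoint of $I$. On it $|Q|$ varies by a factor of at most $3^d$. Bernstein's growth inequality for polynomials gives $|P|\le9^d\max_I|P|$ there. Hence $|R|\le2\cdot27^d$ on the disc. By Hermite's formula, interpolation at $E$ equally spaced points of $I$ has error $O(27^d(2/3)^E)$ on $I$. So the Newton–Cotes rule of some polynomial order $E$ has total error at most $2^{-n-3}$.

The quadrature sum for a gap $[c_j,c_{j'}]$ is a rational function $S_{jj'}(x)$. The total is
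$$\sum_{j,j'}S_{jj'}\,[c_j\ge0]\,[c_{j'}\le1]\,[c_{j'}-c_j>2^{-N}]\prod_l\big[(c_l-c_j)(c_{j'}-c_l)\le0\big].$$
If $S_{jj'}$ has an identically zero denominator, the pair is never a retained gap outside the exceptional set, and we omit it. Lemma 4 converts the total into one rational function with the required accuracy. ∎

**Proof (Theorem 7).** Call $f$ *approximable* if a rational function $R\approx_nf$ can be computed from $n$ in $\mathsf{TC}^0$. We show by induction on the value function $V$ that $V\circ\varphi$ is approximable for every semialgebraic map $\varphi$ from a unit cube to the domain of $V$. The theorem is the case where $\varphi$ is the identity or a constant.

For indicators this is Lemma 4, and for integrals it is Proposition 6. Infima are symmetric to suprema. So put $W(u,z)=V(\varphi(u),z)$ and consider $\sup_zW$. Write $\Delta_u(z,z')=\Delta((\varphi(u),z),(\varphi(u),z'))$, with $\Delta$ from Proposition 3.

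*Exceptional choices.* Call $z$ *exceptional* for $u$ if $\Delta_u(z,z')$ does not tend to 0 as $z'\to z$. Such a $z$ is an endpoint of a fibre of a piece in the partition for some $\varepsilon=1/j$. The exceptional set is thus countable. It is also semialgebraic, uniformly in $u$, so it is contained in $\{\xi_1(u),\dots,\xi_p(u)\}$ for some semialgebraic functions $\xi_i$ with values in $[0,1]$.

Each $W(u,\xi_i(u))$ is approximable by induction. Finite maxima preserve approximability, by Lemma 4. It remains to approximate the supremum $s(u)$ over the other values of $z$.

*Width of near-optimal choices.* For $0<\varepsilon\le1$, let $\ell(u,\varepsilon)$ be the supremum of the $\lambda$ with the following property: for every non-exceptional $z$, there is an interval of length $\lambda$ in $[0,1]$ on which $\Delta_u(z,\cdot)\le\varepsilon$.

The function $\ell$ is semialgebraic, and it is positive. Indeed, the partition for $\varepsilon$ cuts the fibre into finitely many intervals and points. Each interval serves for all its members, and each non-exceptional point has an interval of its own.

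There is therefore a nonzero integer polynomial $A$ with $A(u,\varepsilon,\ell(u,\varepsilon))=0$. After dividing by a power of the last variable, we may assume that $A(u,\varepsilon,0)$ is not identically zero. By the mean value theorem, $|A(u,\varepsilon,0)|=O(\ell(u,\varepsilon))$. Apply (2) to $A(u,2^{-n},0)$ with denominators cleared. We obtain an integer $C\ge1$ such that, for large $n$,
$$\ell(u,2^{-n})>\lambda:=2^{-Cn}\quad\text{outside a set of measure }2^{-n}.$$

*The computation.* Put $N=2Cn+6$. By induction, compute $R\approx_NW$. By Lemma 4 and Proposition 6, compute
$$S(u,t)\approx_N\int_0^1[R(u,z)>t]\,dz,\qquad T(u)\approx_n\int_0^1[S(u,t)>\lambda/2]\,dt.$$

Outside a set of $u$ of measure $O(2^{-n})$, the bound on $\ell$ holds, and the sets on which $R$ and $S$ are inaccurate have sections of length at most $\lambda/8$. Fix such a $u$.

If $t>s(u)+2^{-N}$, the first integral is at most $\lambda/8$. If $t<s(u)-3\cdot2^{-n}$, it is at least $7\lambda/8$, because $W>s(u)-2\cdot2^{-n}$ on an interval of length $\lambda$. Hence the second integral is within $4\cdot2^{-n}$ of $s(u)$.

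Increasing $n$ by a constant gives the required accuracy. The whole induction composes a fixed number of $\mathsf{TC}^0$ procedures. ∎

**Proof (Corollary 8).** Chebyshev interpolation gives, in polynomial time, a rational polynomial of degree $O(n)$ within $2^{-n}$ of $g$. Lemma 4 handles the truncation to $[0,1]$. All the intermediate value functions have a common Lipschitz constant. So the preceding computation applies with $\varphi$ the identity, no exceptional choices, and $\lambda=2^{-O(n)}$. ∎

**Proof (Lemma 10).** Values of games are closed under $\sup$, $\int$ and multiplication by nonnegative polynomials in the free variables. They are closed under addition: concatenate the two prefixes, using disjoint variables, and add the payoffs. In the same way, the product of two games with nonnegative payoffs is a game.

Let $\mathcal G$ be the class of $f$ such that both $f$ and $-f$ are values of games. It contains the polynomials and is closed under sums and integrals. It is closed under products, because
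$$fg=(f+C)(g+C)+C(-f)+C(-g)-C^2,$$
where the integer $C$ bounds the payoffs, and because $-fg=(-f)g$.

A nowhere vanishing $g\in\mathcal G$ has constant sign, so suppose $g\ge1/C>0$. From $2y-gy^2=1/g-(gy-1)^2/g$ we get
$$\frac1g=\sup_{0\le y\le C}(2y-gy^2),\qquad-\frac1g=\sup_{0\le y\le C}\big(gy^2-2y-C(gy-1)^2\big).$$
Thus $1/g\in\mathcal G$, and $\mathcal G$ contains all integral expressions.

Now let $0<p<1$. Expand $p$ in the Bernstein basis of degree $d$:
$$p(y)=\sum_\kappa c_\kappa\prod_i\binom d{\kappa_i}y_i^{\kappa_i}(1-y_i)^{d-\kappa_i}.$$
The $c_\kappa$ are rational and satisfy $c_\kappa=p(\kappa/d)+O(1/d)$, so they lie in $(0,1)$ for large $d$.

In a last step, draw $d$ random parameters for each $i$, and let $\kappa_i$ be the number of them below $y_i$. Draw one more, and declare the state unsafe if it is below $c_\kappa$. This event is a Boolean combination of comparisons, and its probability is $p(y)$. ∎

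**Proof (Lemma 11).** Closure under arithmetic is clear, and $\pi=4\int_0^1dt/(1+t^2)$. To integrate over a rational polygon, use compactness to cut it into rational segments on each of which one expression is valid.

Cauchy's formula on small rational squares now gives closure under derivatives and composition. It also fills in removable singularities that are isolated in one variable.

Suppose $F\in\mathcal H$, and $g$ is holomorphic with $F(x,g(x))=0$ and $\partial_wF(x,g(x))\ne0$. Then locally
$$g(x)=\frac1{2\pi i}\oint w\,\frac{\partial_wF(x,w)}{F(x,w)}\,dw,$$
so $g\in\mathcal H$. This gives square roots. Every branch of $\log$ is an integral of $dw/w$ along a rational polygon followed by a variable segment, and $\exp$ is its local inverse.

*Elliptic functions.* Consider the curve $y^2=w(w-1)(w-\lambda)$, with $\lambda\neq0,1$. Two basic periods $\omega_1,\omega_2$ of $dw/2y$ are integrals over rational polygons, so they are in $\mathcal H$ as local functions of $\lambda$. It is classical that $\tau=\omega_2/\omega_1$ is locally invertible and takes every value in the upper half-plane. Hence $\lambda$ and $\omega_1$ are in $\mathcal H$ as local functions of $\tau$.

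Every branch of $U(w,\lambda)=\int_\infty^wdw/2y$ is also in $\mathcal H$, since the substitution $w=s^{-2}$ makes the integrand regular at infinity. The Weierstrass function of the lattice $\mathbb Z+\tau\mathbb Z$ is
$$\wp(z;\tau)=\omega_1^2\Big(w-\frac{\lambda+1}3\Big),\qquad\text{where }U(w,\lambda)=\omega_1z.$$
So $\wp\in\mathcal H$ away from the half-periods, and then wherever it is holomorphic. The same follows for
$$\zeta(z)=\frac1z-\int_0^z\big(\wp(t)-t^{-2}\big)dt,\qquad\sigma(z)=z\exp\int_0^z\big(\zeta(t)-t^{-1}\big)dt.$$

*The function $K$.* Put $x=e^{2\pi iu}$, $y=e^{2\pi iv}$ and $q=e^{2\pi i\tau}$. Kronecker's identity [28, §3], written in terms of $\sigma$, states that for $|q|<|x|,|y|<1$,
$$-\frac{e^{-2\zeta(1/2)uv}}{2\pi i}\,\frac{\sigma(u+v)}{\sigma(u)\sigma(v)}=\sum_{a,b\ge0}x^ay^bq^{ab}-\sum_{a,b\ge1}x^{-a}y^{-b}q^{ab}.$$
The left side is in $\mathcal H$ as a function of $(x,y,q)$. Take its Cauchy integral in all three variables over rational polygons close to the unit circle, with the polygon for $q$ at a smaller radius than the other two. This removes the second sum and leaves $K$. ∎

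**Proof (Lemma 12).** Adding an index multiplies the series by $1/(1-x)$. All contours below are rational polygons close to the unit circle. If two arrays have series $A$ and $A'$, their pointwise product has series
$$\frac1{(2\pi i)^r}\oint A(w)\,A'(x_1/w_1,\dots,x_r/w_r)\prod_j\frac{dw_j}{w_j}.$$

For summation, take $C$ to be an integer. The partial sums of $a(n,j)$ over $j$ have series $A(x,w)/(1-w)$. The full sum is the partial sum at $j=C(1+|n|)$, and its series is
$$\frac1{2\pi i}\oint\frac{A(xw^{-C},w)}{1-w}\,\frac{dw}{w^{C+1}}.$$

The arrays $[a=b]$, $[a\le b]$, $[a+b=c]$ and $[a=\text{constant}]$ have rational series, and $[ab=c]$ has series $K$.

For $[c=h(n)]$, split into cases according to which entries of $n$ vanish. In each case evaluate the surviving monomials by additions and multiplications, with one new index for each intermediate result. These results are unique and at most $c$, so the new indices can be summed out. ∎

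**Proof (Proposition 14).** Consider arrays $a(M,n)$ supported on $M\ge1$ and $n\in\{0,\dots,M\}^r$. These range conditions are understood in all formulae below. Say that $a$ has *cost* $e\ge1$ if
$$a(M,n)\,[W=M^e]\in\mathcal A,$$
where $W$ is a new index.

By Lemma 12, an array of cost $e$ has every larger cost $e'$: multiply by $[W'=M^{e'}]$ and sum over $W$. Linear combinations, products and sums over an entry of $n$ preserve cost $e$. The relations $+$, $\times$ and $\le$ have cost 1.

*Step 1: if $c(M,n)$ has cost $e$, then $\binom{c(M,n)}{l}$ has cost $2e+1$.*

Write $p=(M,n,W)$ and $\hat c(p)=c(M,n)[W=M^e]$, and let $\|p\|$ be the Euclidean norm. By Lemmas 11 and 12, both
$$F(x,y)=\sum_p\hat c(p)\,x^py^{\|p\|^2}\qquad\text{and}\qquad\exp\big(uF(x,y)\log(1+t)\big)$$
are in $\mathcal H$ on the unit polydisc. Let $\gamma(j,P,S,l)\in\mathcal A$ be the coefficient of $u^jx^Py^St^l$ in the second function.

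If $p_1+\dots+p_j=jp$ and $\sum\|p_i\|^2=j\|p\|^2$, then $\sum\|p_i-p\|^2=0$. So only one term of $F^j$ contributes to this monomial, and
$$\gamma(j,jp,j\|p\|^2,l)=\frac{\hat c(p)^j}{j!}\cdot\big(\text{coefficient of }t^l\text{ in }\log^j(1+t)\big).$$
The sum over $j\le l$ is the coefficient of $t^l$ in $(1+t)^{\hat c(p)}$, which is $\binom{\hat c(p)}l$. Hence
$$\binom{c(M,n)}l[W'=M^{2e+1}]=\sum_{j,P,S,W}\gamma(j,P,S,l)\,[j\le l]\,[P=jp]\,[S=j\|p\|^2]\,[W=M^e]\,[W'=M^{2e+1}].$$
All summed indices are $O(W')$, so this array is in $\mathcal A$.

*Step 2: quantifiers.* The array $l=\sum_i[i<l]$ has cost 1, so $\binom lj$ has cost 3. The array $(-1)^{l-j}$ has a rational series. If $c$ has cost $e$ and takes values in $\{0,\dots,M\}$, then
$$[c=j]=\sum_{l=0}^M(-1)^{l-j}\binom lj\binom cl$$
has cost $2e+1$.

Let $c$ count the witnesses of a formula. Summing $[c=j]$ over $j>0$, or over $j>M/2$, implements an existential or a majority quantifier. Boolean connectives are given by products and differences.

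So the truth array of every formula in the logic of (F2) has finite cost. This cost depends only on the formula and on the costs of its input predicates. It does *not* depend on the number of additional indices that those predicates carry.

*Step 3: reading the input.* Let $D$ be an integer, to be chosen later. For $M=2^s\ge D$, write each input in base $M$:
$$N_h=\sum_{j<D}n_{hj}M^j,\qquad 0\le n_{hj}<M.$$
By (F2), one fixed formula $\beta(n,j,i)$ expresses that $M=2^s$, $i\ge js$, and bit $i-js$ of $n$ is 1. Bit $i$ of $N_h$ is then $\sum_{j<D}\beta(n_{hj},j,i)$. The cost of this array is independent of $D$.

Take the sentence describing the algorithm for $b$, conjoined with "$M$ is a power of two", and substitute these arrays for its input predicates. By Step 2, its truth array $\chi(M,n)$ has a cost $e$ independent of $D$. Now choose $D=e$, and form
$$\sum_{M,n,W}\chi(M,n)\,[W=M^D]\,\big[\,|N|<W\le2^D|N|\,\big]\prod_h\Big[N_h=\sum_{j<D}n_{hj}M^j\Big].$$
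All summed indices are $O(|N|)$, so this array is in $\mathcal A$.

For $N\neq0$, exactly one power of two $M$ satisfies the inequalities, and the digits $n$ are then unique. For large $|N|$ we have $M>|N|^{1/D}\ge\max(\mu(|N|),D,1+\log_2|N|)$, so the sum equals $b(N)$. The finitely many remaining entries are corrected by adding a polynomial to the series. ∎

**Proof (Theorem 15).** Let $\alpha$ be the given sum. The cases $\alpha=0,1$ are trivial, so assume $0<\alpha<1$. By Proposition 14, $G(w)=\sum_{N\ge1}b(N)w^N$ is in $\mathcal H$ on the unit disc. So $\alpha=G(1/2)$ is the value of a game. We must bring its payoff into $(0,1)$.

Let $\alpha_J=\sum_{1\le N<J}b(N)2^{-N}$, and let $\Gamma$ be the square with vertices $\frac54(\pm1\pm i)$. Then
$$\alpha-\alpha_J=\frac1{2\pi i}\oint_\Gamma\frac{G(1/u)}{u\,(1-u/2)}\Big(\frac u2\Big)^Jdu.$$
Cut $\Gamma$ into rational segments, independently of $J$, and take real parts. The right side becomes a fixed finite sum of terms $\int_0^1g(t)p(t)\,dt$. Here $g$ is an integral expression independent of $J$, and $p$ is a rational polynomial with $|p|\le\varepsilon:=(9/10)^J$ on $[0,1]$.

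Write $gp=(p+\varepsilon)g+\varepsilon(-g)$, and use fixed games for $g$ and $-g$. We obtain a game with value $\alpha$ whose payoff is uniformly $\alpha_J+O(\varepsilon)$. For large $J$ it lies in $(0,1)$, and Lemma 10 applies. ∎

**Proof (Theorem 16).** Let $L\in\mathsf{CH}$, with exponent $c_0\ge1$ in (F3), and put $c=2c_0$. Define $b(N)=1$ if $N=\operatorname{pos}_c(w)$ for some $w\in L$, and $b(N)=0$ otherwise. In $\mathsf{TC}^0$ we can test the form of $N$ and recover $w$. Moreover $2^{|w|^{c_0}}\le2^{\sqrt{\log_2N}}=N^{o(1)}$. Thus $b$ is light, and Theorem 15 gives statement 2. Statement 2 implies statement 3.

Assume statement 3, and let $N=\operatorname{pos}_c(w)$. All positions are distinct multiples of 4, so
$$2^N\alpha_c=16j+[w\in L]+\theta,\qquad j\in\mathbb N,\quad0\le\theta\le1/15.$$
An approximation of $\alpha_c$ within $2^{-N-3}$ therefore decides whether $w\in L$. By Theorem 7 this is a $\mathsf{TC}^0$ computation on $w$ padded to length $N+3=2^{O(|w|^c)}$. Hence $L\in\mathsf{CH}$ by (F3). ∎

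**Proof (Theorem 17).** Fix a Turing machine with undecidable halting problem. Let $b(a,j)=1$ exactly when $a\ge1$, $j$ is even, and the binary expansion of $j/2$ encodes a halting run on input $a$. A run can be checked in $\mathsf{TC}^0$, so $b$ is light. Let $G(u,w)\in\mathcal H$ be its series.

Define polynomials
$$h_{a,j}(x)=x^{a+j}\binom{1/x}{a}\binom{1/x-a-1}{j}.$$
By the binomial theorem, for $|x|(|u|+|w|)<1$,
$$H(x,u,w):=\sum_{a,j}h_{a,j}(x)u^aw^j=\frac1{1+xw}\exp\int_0^1\frac{(u+w)\,dt}{1+tx(u+w)}.$$
Thus $H\in\mathcal H$. Integrate $u$ and $w$ over the square with vertices $\frac14(\pm1\pm i)$, and set
$$f(x)=\frac1{(2\pi i)^2}\oint\!\!\oint G\Big(\frac1{8u},\frac1{8w}\Big)H(x,u,w)\frac{du\,dw}{uw}=\sum_{a,j}b(a,j)\,8^{-a-j}h_{a,j}(x).$$

This function is in $\mathcal H$ for $|x|<1.4$. By Cauchy's formula on a rational rectangle around $[0,1]$, it is a single integral expression on $[0,1]$. Lemma 10 then gives an integer $C$ and a comparison system with $P^{\max}=(f+C)/(2C)$.

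Let $c$ be a positive integer. The value $h_{a,j}(1/c)$ vanishes if $a>c$, and also if $a<c$ and $j\ge c-a$. So the terms of $f(1/c)$ with $a\ne c$ form a finite sum $y_c$, which is a rational number computable from $c$. For even $j$ we have $h_{c,j}(1/c)=c^{-c-j}$. Therefore
$$f(1/c)-y_c=\sum_jb(c,j)\,(8c)^{-c-j}\in[0,1].$$
We may take $C>1+\max_{[0,1]}|f|$, so that $(y_c+C)/(2C)\in[0,1]$. Then $P^{\max}(1/c)>(y_c+C)/(2C)$ if and only if the machine halts on input $c$. ∎
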